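\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mk}[2]{\mathcal{E}_{#1}^{\mathrm{#2}}}
\DeclareMathOperator{\rate}{rate}

\begin{document}

\title{Approximate Stability in Complement-Free Combinatorial Markets\\ with and without Side Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The core of a combinatorial market with many buyers and many sellers can be empty. We show that a constant-factor relaxation of it is never empty if the market is complement-free, meaning that each buyer's value for a bundle is subadditive and each seller's loss from selling a bundle is superadditive. A clearinghouse that charges or pays each agent a personalized price can then always reach an outcome in which every coalition receives a constant fraction of what it could earn alone. The prices are non-negative and budget balanced, only agents who trade are paid, and there are no side payments.

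The constant in this result is very large. It drops to $6$, even under anonymous item prices, if side payments are allowed within each side of the market. Together with lower bounds, these results determine whether a constant factor is attainable in 24 of the 25 market settings of Grosz and Vanoli. For fractionally subadditive (XOS) markets we settle all 25: the optimal factor is exactly $2$ in seventeen settings and unbounded in the other eight.
\end{abstract}

\tableofcontents

\section{Introduction}

An exchange is viable only if no group of participants gains much by leaving it and trading privately. The core formalizes this requirement. It is non-empty in assignment markets \cite{SS71} and, more generally, when all goods are substitutes \cite{KC82,HKNOW13}. For markets in which several sellers trade arbitrary bundles with several buyers, it may be empty \cite{BO02}.

Bikhchandani \& Ostroy \cite{BO02} describe four orders of such markets, whose prices range from anonymous item prices to a separate price for each buyer-seller pair. Bichler \& Waldherr \cite{BW17} add a fifth, in which every agent settles a single personalized price with a clearinghouse. Grosz \& Vanoli \cite{GV26} combine the five orders with five regimes of side payments. They prove that seventeen of the resulting 25 settings have the same core, and they give an economy in which all 25 cores are empty. This leaves a basic question for a market designer: how much stability can always be guaranteed, and which prices and side payments does that take?

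We use the standard multiplicative measure. An outcome is \emph{$\alpha$-stable} if every coalition receives at least a $1/\alpha$ fraction of the gains from trade that it could realize alone. For superadditive games with $n$ agents, the best possible $\alpha$ is of order $\sqrt n$ \cite{BEM18}, and markets with complementarities admit no constant either (Example~\ref{ex:plane}). We therefore consider \emph{complement-free} economies, in which the buyers' values are subadditive and the sellers' losses from selling are superadditive.

Known constant bounds for subadditive valuations require one side of the market to be simple. If the sellers are additive and money can be transferred freely, Feige's rounding theorem \cite{Fei09} and LP duality give $\alpha=2$. Anshelevich \& Sekar \cite{AS15} obtain approximate cores when each agent joins one project with a subadditive value. Gollapudi, Kollias \& Shameli \cite{GKS18} relate $\alpha$ to an integrality gap in markets with unit-demand buyers. We are not aware of a constant bound when both sides are combinatorial, even with free transfers.

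Without side payments there is a further difficulty. A seller can be paid only if they sell something, and a buyer's payoff cannot exceed the value of their bundle. It is therefore not enough to divide the optimal welfare, because the allocation itself must reach the right agents. Even with single-item sellers, this problem contains the existence of constant-factor maximin share allocations for subadditive valuations (Remark~\ref{rem:mms}), which was established only recently by Neogi, Pashkovich \& Swamy \cite{NPS26} and by Feige \& Fine \cite{FF26}.

\subsubsection*{Our Contributions.}
We write $\mathcal{E}_h^r$ for the economy $\mathcal{E}$ with $h^{\mathrm{th}}$-order prices and side-payment regime $r$. Side payments may be forbidden ($\mathrm{no}$), or allowed among buyers ($\mathrm{buy}$), among sellers ($\mathrm{sell}$), within both sides separately ($\mathrm{sep}$), or among all agents ($\mathrm{full}$). We call a setting \emph{flexible} if $h\ge4$, or $r\in\{\mathrm{sep},\mathrm{full}\}$, or $(h,r)=(3,\mathrm{sell})$. These are the seventeen settings whose cores coincide by \cite{GV26}. We call the other eight \emph{rigid}. In all our results, deviating coalitions may transfer money freely.

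Our main result is that a clearinghouse with personalized prices achieves a constant factor with no side payments at all.

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha^*$ such that every complement-free economy $\mathcal{E}$ has an $\alpha^*$-stable assignment in $\mk{5}{no}$. Consequently, it has one in every flexible setting, with the possible exception of $\mk{4}{no}$.
\end{theorem}

This is an existence result, and the constant in our proof is very large. Side payments within each side of the market give a small constant and optimal welfare, even under anonymous item prices.

\begin{theorem}\label{thm:six}
For every $h\in\{1,\dots,5\}$, every complement-free economy $\mathcal{E}$ has a welfare-maximizing $6$-stable assignment in $\mk{h}{sep}$, and hence in $\mk{h}{full}$.
\end{theorem}

For the subclass of XOS economies (Definition~\ref{def:classes}), we determine the optimal factor in every setting.

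\begin{theorem}\label{thm:xos}~
\begin{itemize}
\item In every flexible setting, every XOS economy has a welfare-maximizing $2$-stable assignment.
\item For every $\alpha<2$, some XOS economy has no $\alpha$-stable assignment in any setting.
\item For every rigid setting and every $\alpha$, some XOS economy has no $\alpha$-stable assignment in that setting.
\end{itemize}
\end{theorem}

The following table shows the resulting guarantees for complement-free economies.

\begin{center}
\begin{tabular}{c|cccc}
Order & No & Buyers & Sellers & Separate or full\\ \hline
1st, 2nd & unbounded & unbounded & unbounded & between $2$ and $6$\\
3rd & unbounded & unbounded & constant & between $2$ and $6$\\
4th & open & constant & constant & between $2$ and $6$\\
5th & constant & constant & constant & between $2$ and $6$
\end{tabular}
\end{center}

The main step toward Theorem~\ref{thm:main} is Lemma~\ref{lem:serve}. It divides the sellers among possible trades so that the buyers who remain unserved can be outbid at a bounded total cost. Its outline follows \cite{NPS26,FF26}: a random allocation serves most agents, and dual prices guide a second stage for the rest. Those proofs merge the two stages by a theorem of Feige \cite{Fei25}, which protects one valuation per bundle. Here one set of sellers supplies many buyers at once, so that theorem does not apply. Instead, we divide the contested sellers by coins that stay hidden until they are needed. (A random division made in advance appears in the algorithm of \cite{NPS26}.) We also need logarithmically many samples per buyer, and we pay for them by working only at scales where an LP value is nearly flat.

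\section{Preliminaries}\label{sec:prelims}

We use the model of \cite{GV26}. An economy has a finite set $N=I\cup J$ of buyers $I$ and sellers $J$. Each seller owns finitely many indivisible units of items. For a set $S$ of units, $v_i(S)$ is the value that buyer $i$ gains by receiving $S$, and $v_j(S)$ is the value that seller $j$ loses by selling $S$. All valuations are monotone and vanish on the empty set. For a vector $y$ and an index set $C$, we write $y(C)=\sum_{k\in C}y_k$.

An \emph{assignment} consists of an allocation, prices, and side payments. Prices are non-negative, the empty bundle has price zero, and the buyers pay in total what the sellers receive. In the first four orders, each agent offers or requests one bundle per agent on the other side. Its price is linear in the items ($h=1$), depends only on the bundle ($h=2$), depends on the bundle and the buyer ($h=3$), or depends on the bundle and both agents ($h=4$). For $h=5$, each agent has a personal price for their entire bundle. Payoffs $\pi_k$ are quasi-linear, and an assignment is \emph{feasible} if it obeys the rules of its setting and $\pi\ge0$.

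\begin{definition}\label{def:classes}
An economy is \emph{complement-free} if, for all buyers $i$, sellers $j$ and disjoint sets $S,T$ of units,
\[ v_i(S\cup T)\le v_i(S)+v_i(T)\qquad\text{and}\qquad v_j(S\cup T)\ge v_j(S)+v_j(T),\]
where the second condition concerns the units that $j$ owns. It is \emph{XOS} if every $v_i$ is a maximum, and every $v_j$ a minimum, of non-negative additive functions.
\end{definition}

XOS economies are complement-free. The condition on sellers holds, for example, if they have increasing marginal costs or a submodular value for the units they keep. It excludes fixed costs.

\subsection{Trades and Stability}

A \emph{trade} $F$ is a set of unit-buyer pairs in which each unit occurs at most once. Let $F_k$ be the set of units that agent $k$ buys or sells, and let $J(F)$ be the set of sellers with $F_j\ne\emptyset$. For $C\subseteq N$, the subtrade $F[C]$ consists of the pairs whose buyer and seller both lie in $C$. The \emph{welfare} of a trade and the \emph{worth} of a coalition are
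\[ f(F)=\sum_{i\in I}v_i(F_i)-\sum_{j\in J}v_j(F_j),\qquad w(C)=\max\{f(F):F=F[C]\}. \]
The function $w$ is non-negative, monotone, and superadditive on disjoint coalitions.

\begin{definition}
A feasible assignment is \emph{$\alpha$-stable} if $\alpha\,\pi(C)\ge w(C)$ for every $C\subseteq N$.
\end{definition}

For $\alpha=1$, this is the core with transferable utility. Taking $C=N$ shows that an $\alpha$-stable assignment attains at least a $1/\alpha$ fraction of the optimal welfare. If $w(N)=0$, the empty assignment is $1$-stable, so we assume $w(N)>0$ throughout.

We call a trade \emph{sound} if all its subtrades have non-negative welfare. Subtrades of sound trades are sound. In a complement-free economy,
\begin{equation}\label{eq:sub}
f(F)\le f(F')+f(F\setminus F')\qquad\text{for all }F'\subseteq F,
\end{equation}
and this has two consequences that we use repeatedly.

\begin{lemma}\label{lem:basic}
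In a complement-free economy, the following hold.
\begin{enumerate}
\item[(a)] If every buyer-seller pair in $C$ is contained in one of $C_1,\dots,C_m$, then $w(C)\le\sum_t w(C_t)$.
\item[(b)] Every trade that attains the worth of a coalition is sound.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ attain $w(C)$. For (a), partition $F$ into subtrades within $C_1,\dots,C_m$ and apply \eqref{eq:sub}. For (b), every $F'\subseteq F$ satisfies $f(F')\ge f(F)-f(F\setminus F')\ge0$.
\end{proof}

\subsection{Realizing Payoffs}

We construct trades and payoffs first and derive the prices from them.

\begin{lemma}\label{lem:realize}
Let $F$ be a trade and let $\pi\in\R_{\ge0}^N$ satisfy $\pi(N)=f(F)$. Then a feasible assignment in $\mk{5}{full}$ realizes $F$ and $\pi$. If moreover $\pi_i\le v_i(F_i)$ for all buyers and $\pi_j=0$ for all sellers outside $J(F)$, then a feasible assignment in $\mk{5}{no}$ does so.
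\end{lemma}

\begin{proof}
In the first case, set all prices to zero and move all money by side payments. In the second case, charge buyer $i$ the price $v_i(F_i)-\pi_i$ and pay seller $j$ the price $v_j(F_j)+\pi_j$. These prices are non-negative, vanish on empty bundles, and balance because $\pi(N)=f(F)$.
\end{proof}

The next result carries assignments between settings. Two assignments are \emph{payoff equivalent} if each agent has the same total bundle and the same payoff in both.

\begin{lemma}[{\cite[Section 3]{GV26}}]\label{lem:transfer}
Every feasible assignment has a payoff-equivalent feasible assignment in $\mk{h}{sep}$ and in $\mk{h}{full}$, for every $h$. Every feasible assignment in $\mk{4}{no}$ has one in $\mk{5}{no}$. Every feasible assignment in $\mk{5}{no}$ has one in each of $\mk{3}{sell}$, $\mk{4}{sell}$, $\mk{4}{buy}$, $\mk{5}{sell}$ and $\mk{5}{buy}$.
\end{lemma}

\section{Separate Side Payments}\label{sec:sep}

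We begin with a rounding tool. It is a Poisson version of the guiding graphs of Feige \cite{Fei09} and Seddighin \& Seddighin \cite{SS25}. The idea of bidding against sampled competition is from \cite{FFGL13,MNP26}. We include a proof because we need the coupling itself, and not only its consequence for subadditive functions.

\begin{lemma}\label{lem:round}
Let $V$ be a finite set. Consider finitely many types $\tau$, each with a set $S_\tau\subseteq V$, a rate $x_\tau\ge0$ and an integer $L_\tau\ge1$, such that $\sum_{\tau:k\in S_\tau}x_\tau L_\tau<1$ for every $k\in V$. Independently for each type, draw a Poisson number of \emph{tickets} with mean $x_\tau$.

One can randomly let each ticket \emph{win} a subset $U$ of its set $S_\tau$, with the won sets pairwise disjoint, so that the following holds. For each $\tau$ there are identically distributed random sets $U^0,\dots,U^{L_\tau}\subseteq S_\tau$ such that
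\begin{enumerate}
\item[(a)] each element of $S_\tau$ is missing from at most one of them, and
\item[(b)] for every set function $\varphi$, the sum of $\varphi(U)$ over the tickets of type $\tau$ has expectation $x_\tau\,\Ex[\varphi(U^0)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{world} consists of tickets drawn as in the statement, where each ticket of type $\tau$ carries $L_\tau$ independent worlds, generated recursively. For $k\in V$, let $\ell_k(\omega)$ be the length of a longest chain of nested tickets that starts in the world $\omega$ and whose sets all contain $k$. The expected number of such chains of length $t$ is at most $(\sum_{\tau:k\in S_\tau}x_\tau L_\tau)^t$. This tends to zero, so $\ell_k(\omega)$ is almost surely finite.

Draw one world. A ticket in it that carries $\omega_1,\dots,\omega_L$ bids $1+\max_{t\ge1}\ell_k(\omega_t)$ on each element $k$ of its set, and wins $k$ if this bid is strictly the highest. Let $\omega_0$ be the drawn world without this ticket. The highest competing bid on $k$ is $\ell_k(\omega_0)$, so the ticket loses $k$ exactly when $\ell_k(\omega_0)>\max_{t\ge1}\ell_k(\omega_t)$.

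A Poisson variable $\nu$ with mean $x$ satisfies $m\Pr[\nu=m]=x\Pr[\nu=m-1]$. Hence the expectation in (b) is $x_\tau$ times the expectation for a single ticket whose $\omega_0,\dots,\omega_{L_\tau}$ are independent worlds. For such worlds, let $U^t$ be the set of $k\in S_\tau$ for which $\ell_k(\omega_t)$ is not the strict maximum of $\ell_k(\omega_0),\dots,\ell_k(\omega_{L_\tau})$. These sets are identically distributed, $U^0$ is the won set, and (a) holds because there is at most one strict maximum.
\end{proof}

The worth $w$ is not subadditive, since buyers and sellers need each other. However, each traded unit involves only two agents, so three coupled sets suffice.

\begin{lemma}\label{lem:cover}
In a complement-free economy, there is $y\in\R_{\ge0}^N$ with $y(C)\ge w(C)$ for all $C\subseteq N$ and $y(N)\le6\,w(N)$.
\end{lemma}

\begin{proof}
Let $y\ge0$ minimize $y(N)$ subject to $y(C)\ge w(C)$ for all $C$. By duality, $y(N)=\sum_Cx_Cw(C)$ for some $x\ge0$ with $\sum_{C\ni k}x_C\le1$ for all $k\in N$. Fix $0<c<1/2$ and apply Lemma~\ref{lem:round} with $V=N$ and one type for each coalition $C$, with rate $c\,x_C$ and $L_C=2$.

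Each pair of agents in $C$ lies in one of $U^0,U^1,U^2$, so Lemma~\ref{lem:basic}(a) gives $\Ex[w(U^0)]\ge w(C)/3$. The won sets are disjoint and $w$ is superadditive. Therefore $w(N)\ge\sum_Cc\,x_Cw(C)/3=c\,y(N)/3$. Now let $c$ tend to $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Take a welfare-maximizing trade and the payoffs $\pi=y\cdot w(N)/y(N)\ge y/6$. Apply Lemmas~\ref{lem:realize} and~\ref{lem:transfer}.
\end{proof}

\section{Serving or Pricing Out}\label{sec:serve}

The payoffs above may go to agents who do not trade at all. To avoid side payments, we need to give the buyers valuable bundles, and to pay the sellers enough that the remaining buyers cannot attract them. The next lemma does this in an abstract form. In the application, $V$ is the set of sellers, a \emph{plan} is a trade, and a \emph{claim} is a buyer together with a target value. Each seller follows at most one plan, but a plan may serve many claims.

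\begin{lemma}\label{lem:serve}
There are absolute constants $\eta\in(0,1)$ and $K\ge1$ with the following property. Consider a finite set $V$, finitely many plans $P$, and finitely many claims $a$ with weights $\beta_a>0$ of total $\Lambda$. Let $u_0$ and all $u_{a,P}$ be monotone subadditive set functions on $V$ that vanish on $\emptyset$. Then there are pairwise disjoint subsets $Z$ and $(S_P)_P$ of $V$ and a vector $z\in\R_{\ge0}^V$ such that
\begin{enumerate}
\item[(a)] $z(V)\le K\Lambda$ and $u_0(Z)\ge u_0(V)/K$, and
\item[(b)] for every plan $P$ and every $S\subseteq V$, the unserved claims $a$ with $u_{a,P}(S)\ge1$ have total weight at most $z(S)$.
\end{enumerate}
Here a claim $a$ is \emph{served} if $u_{a,P'}(S_{P'})\ge\eta$ for some plan $P'$.
\end{lemma}

The proof takes the rest of this section. Set $d=18$, $\gamma=48d$ and $\eta=1/(8d)$. Let $n_0\ge5$ be an absolute constant so large that
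\begin{equation}\label{eq:n0}
\sum_{t\ge2^{n_0}}\gamma\,t\,2^{-t}\lceil2^{t/2}\rceil<\tfrac12 .
\end{equation}
If there are no claims, we take $Z=V$ and $z=0$. So assume $\Lambda>0$.

\subsection{Scales}

We first rank the claims by how small a share of $V$ suffices to serve them fractionally. For a non-negative vector $x$ indexed by the pairs $(P,S)$ with $S\subseteq V$, let $\rate_a(x)$ be the sum of $x_{P,S}$ over the pairs with $u_{a,P}(S)\ge1/2$. For $\sigma>0$, define
\[
\mathrm{LP}(\sigma)=\max\Big\{\sum_a\beta_as_a:\ 0\le s_a\le1,\ s_a\le\rate_a(x)\ \ \forall a;\ \ \sum_{(P,S):\,j\in S}x_{P,S}\le\sigma\ \ \forall j\in V;\ \ x\ge0\Big\}.
\]
This value is non-decreasing in $\sigma$ and lies in $[0,\Lambda]$. The dual minimizes $\sum_ae_a+\sigma p(V)$ over $e,\mu,p\ge0$, subject to $e_a+\mu_a\ge\beta_a$ for all $a$ and $\mu(\{a:u_{a,P}(S)\ge1/2\})\le p(S)$ for all $(P,S)$.

Take optimal primal and dual solutions. If $\rate_a(x)<1$, complementary slackness gives $e_a=0$, and thus $\mu_a\ge\beta_a$. Hence
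\begin{equation}\label{eq:cert}
\beta\big(\{a:\rate_a(x)<1,\ u_{a,P}(S)\ge\tfrac12\}\big)\le p(S)\qquad\text{for all }(P,S).
\end{equation}
The dual solution is also feasible for $\sigma/2$, which gives $\sigma p(V)\le2(\mathrm{LP}(\sigma)-\mathrm{LP}(\sigma/2))$.

The differences $\Delta_t=\mathrm{LP}(2^{-t})-\mathrm{LP}(2^{-t-1})$ are non-negative and sum to at most $\Lambda$. For each $n\ge n_0$, let $t_n$ minimize $\Delta_t$ over the integers in $[2^n,2^{n+1})$, and let $x^n,p^n$ be the optimal solutions for $\sigma=2^{-t_n}$. Then $t_n\Delta_{t_n}$ is at most twice the sum of $\Delta_t$ over this interval. It follows that
\begin{equation}\label{eq:flat}
\sum_{n\ge n_0}t_n2^{-t_n}p^n(V)\le4\Lambda,\qquad t_n<t_{n+1}\le4t_n .
\end{equation}

Sets of positive value are non-empty, so $\rate_a(x^n)\le2^{-t_n}|V|$, which is less than $1$ for large $n$. The \emph{rank} of a claim $a$ is the largest $n\ge n_0$ with $\rate_a(x^n)\ge1$. If there is no such $n$, the claim is \emph{unranked}. Thus \eqref{eq:cert} applies with $p^{n+1}$ to the claims of rank $n$, and with $p^{n_0}$ to the unranked claims. Let $\Lambda_n$ be the total weight of the claims of rank $n$, and let $n_1\ge n_0$ be an upper bound on all ranks.

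\subsection{The Random Stage}

For $n_0\le n\le n_1$ and each pair $(P,S)$, create a type of rank $n$ with plan $P$, set $S$, rate $\gamma t_nx^n_{P,S}$ and $L=\lceil2^{t_n/2}\rceil$. Add one \emph{reserve} type, which has no rank, with set $V$, rate $1/2$ and $L=1$. By \eqref{eq:n0}, Lemma~\ref{lem:round} applies to these types. Run it in $d$ independent rounds.

Independently of the rounds and of each other, the elements of $V$ each receive a uniform \emph{color} in $\{1,\dots,d\}$ and a fair \emph{coin}. A ticket of round $c$ \emph{holds} the elements of color $c$ that it has won. Thus each element is held by at most one ticket. The \emph{safe set} of a ticket consists of the elements it holds whose coins show tails. A claim $a$ of rank $n$ is \emph{lucky} if some ticket of rank $n$, with plan $P$ say, has a safe set of $u_{a,P}$-value at least $\eta$.

\begin{lemma}\label{lem:lucky}
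A claim of rank $n$ is unlucky with probability at most $2^{-5t_n}$.
\end{lemma}

\begin{proof}
Fix a claim $a$ of rank $n$ and write $t=t_n\ge32$. Call a ticket of rank $n$ with plan $P$ and set $S$ \emph{relevant} if $u_{a,P}(S)\ge1/2$. Call it \emph{good} if, in addition, its won set has $u_{a,P}$-value at least $1/4$.

In one round, the number of relevant tickets is Poisson with mean $m\ge\gamma t$. By a Chernoff bound, it is below $m/2$ with probability at most $e^{-m/8}$. For a relevant type, any two of the sets $U^0,\dots,U^L$ cover $S$, so at most one of them has value below $1/4$. By Lemma~\ref{lem:round}(b), the expected number of relevant tickets that are not good is therefore at most $m2^{-t/2}$. By Markov's inequality, this number exceeds $m/4$ with probability at most $4\cdot2^{-t/2}$. So a round has fewer than $\gamma t/4$ good tickets with probability at most $e^{-\gamma t/8}+4\cdot2^{-t/2}\le2^{-t/3}$. This happens in all $d$ rounds with probability at most $2^{-6t}$.

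Now fix the rounds, and suppose one of them has at least $\gamma t/4$ good tickets. Colors and coins split the won set of each such ticket into $2d$ identically distributed parts, one of which is its safe set. By subadditivity, some part has value at least $1/(8d)=\eta$, so the safe set does with probability at least $1/(2d)$. These events are independent because the won sets of one round are disjoint. They all fail with probability at most $e^{-\gamma t/(8d)}=e^{-6t}$. Finally, $2^{-6t}+e^{-6t}\le2^{-5t}$.
\end{proof}

\subsection{The Repair Stage}

We now reveal the rounds and the colors, but keep the coins hidden. Let $H_n$ be the set of elements that are held at this point by tickets of rank greater than $n$. The repair stage \emph{opens} elements by revealing their coins, and it permanently \emph{grants} some opened elements to plans.

At any moment, a claim $a$ of rank $n$ is \emph{content} if $u_{a,P}(T)\ge\eta$ for some plan $P$ and some set $T$ that either was granted to $P$ or is the current holding of a ticket of rank $n$ with plan $P$. Whether a claim is content depends only on revealed information. Define the price vectors
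\[ \bar p^{\,n}=\sum_{m=n_0}^{n}p^{m+1},\qquad b^n=2^{-5t_n}\,\bar p^{\,n}. \]
We run the following phase for $n=n_1,n_1-1,\dots,n_0$, in this order.

\begin{quote}
\textbf{Phase $n$.} For a plan $P$ and a set $S$ of unopened elements outside $H_n$, let $G$ be the set of claims $a$ of rank $n$ that are not content and satisfy $u_{a,P}(S)\ge1/2$. While some such pair $(P,S)$ has $\beta(G)>b^n(S)$, take the first one in a fixed order and open $S$. Grant the set of elements of $S$ that show heads to $P$, and remove them from any tickets that hold them.
\end{quote}

In each step $G$ is non-empty, so $S$ is non-empty, and there are at most $|V|$ steps. We record two properties.
\begin{itemize}
\item A ticket never loses an element of its safe set. Hence lucky claims are always content.
\item Phases after phase $n$ open no element held by a ticket of rank $n$. Hence a claim of rank $n$ that is content at the end of phase $n$ stays content.
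\end{itemize}
Let $R_n$ be the set of elements opened in phase $n$. The next lemma shows that it is cheap.

\begin{lemma}\label{lem:repair}
$\Ex[\bar p^{\,n}(R_n)]\le2\Lambda_n$.
\end{lemma}

\begin{proof}
Consider a step of phase $n$. Let $G'\subseteq G$ be the set of claims for which the granted set has $u_{a,P}$-value at least $1/4$. Conditional on everything revealed before the step, the coins in $S$ are fair and independent. For each $a\in G$, the heads or the tails of $S$ have value at least $1/4$. So the conditional expectation of $\beta(G')$ is at least $\beta(G)/2$.

The claims in $G'$ are content from then on, so the sets $G'$ of different steps are disjoint. They contain only unlucky claims of rank $n$. Summing over the steps of the phase and using Lemma~\ref{lem:lucky}, we obtain
\[ \Ex[b^n(R_n)]\le\Ex\Big[\sum\beta(G)\Big]\le2\,\Ex\Big[\sum\beta(G')\Big]\le2\cdot2^{-5t_n}\Lambda_n. \qedhere\]
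\end{proof}

\subsection{The Prices}

\begin{proof}[Proof of Lemma~\ref{lem:serve}]
Let $S_P$ be the union of the grants to $P$ and the final holdings of the tickets with plan $P$. Let $Z$ be the union of the final holdings of the reserve tickets. These sets are pairwise disjoint, and every claim that ends up content is served. Put $Q_n=H_n\cup\bigcup_{m\ge n}R_m$ and define the vector $z$ by
\[ z(S)=p^{n_0}(S)+\sum_{n=n_0}^{n_1}\big(b^n(S)+p^{n+1}(S\cap Q_n)\big). \]

We first check that (b) holds for every outcome. Fix $P$ and $S$, and consider the unserved claims with $u_{a,P}(S)\ge1$. By \eqref{eq:cert}, the unranked ones weigh at most $p^{n_0}(S)$. Each one of rank $n$ satisfies $u_{a,P}(S\cap Q_n)\ge1/2$ or $u_{a,P}(S\setminus Q_n)\ge1/2$. Those of the first kind weigh at most $p^{n+1}(S\cap Q_n)$, again by \eqref{eq:cert}. Those of the second kind were not content when phase $n$ stopped, and at that time $S\setminus Q_n$ was unopened and outside $H_n$. Hence they weigh at most $b^n(S\setminus Q_n)\le b^n(S)$. Summing over $n$ gives (b).

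Next we bound $\Ex[z(V)]$ term by term.
\begin{itemize}
\item By \eqref{eq:flat}, $p^{n_0}(V)\le4\Lambda\,2^{t_{n_0}}$, where $t_{n_0}<2^{n_0+1}$.
\item By \eqref{eq:flat}, $\bar p^{\,n}(V)\le4\Lambda\,2^{t_{n+1}}\le4\Lambda\,2^{4t_n}$. Hence $\sum_nb^n(V)\le4\Lambda\sum_n2^{-t_n}\le4\Lambda$.
\item We have $\sum_n\sum_{m\ge n}p^{n+1}(R_m)=\sum_m\bar p^{\,m}(R_m)$. By Lemma~\ref{lem:repair}, this has expectation at most $2\Lambda$.
\item An element lies in $H_n$ only if, in the round of its color, it belongs to the set of a ticket of rank greater than $n$. This has probability at most $\sum_{m>n}\gamma t_m2^{-t_m}\le4\gamma\,t_{n+1}2^{-t_{n+1}}$. By \eqref{eq:flat}, $\Ex[\sum_np^{n+1}(H_n)]\le16\gamma\Lambda$.
\end{itemize}
Thus $\Ex[z(V)]\le K_0\Lambda$ for an absolute constant $K_0\ge1$.

It remains to bound $u_0(Z)$. Let $\nu$ be the number of reserve tickets in the first round. Since $U^0\cup U^1=V$ for the reserve type, their won sets have expected total $u_0$-value at least $u_0(V)/4$. Discarding all but the best of them loses at most $\Ex[(\nu-1)^+]\,u_0(V)=(e^{-1/2}-1/2)\,u_0(V)\le u_0(V)/8$ in expectation. The safe set of the best ticket retains in expectation at least a $1/(2d)$ fraction of its value, and it lies in $Z$. Hence $\Ex[u_0(Z)]\ge u_0(V)/(16d)$.

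As $u_0(Z)\le u_0(V)$, we have $u_0(Z)\ge u_0(V)/(32d)$ with probability at least $1/(32d)$. Set $K=64dK_0$. By Markov's inequality, $z(V)>K\Lambda$ with probability at most $1/(64d)$. So some outcome satisfies (a).
\end{proof}

\section{No Side Payments}\label{sec:no}

We now prove Theorem~\ref{thm:main}. Fix a complement-free economy, write $W=w(N)$, and let $y$ be the vector of Lemma~\ref{lem:cover}. We need a trade that has high welfare, involves the sellers we want to pay, and gives the buyers enough value. We arrange these three properties separately and then merge the resulting trades.

\subsection{Involving the Sellers}

A \emph{star} of buyer $i$ is a sound trade, possibly empty, in which only $i$ buys. We use stars to make a set $D$ of sellers trade, so that the other sellers need no payoff. The buyers used for this purpose must not be essential for welfare.

\begin{lemma}\label{lem:stars}
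There are a set $X\subseteq I$, stars $T^i$ for $i\in X$ whose seller sets are pairwise disjoint with union $D$, and numbers $\kappa_i\ge y_i$ for $i\in I$, such that
\[ w(N\setminus X)\ge W/2,\qquad\kappa(I)\le12W,\qquad w(C)\le\kappa(C\cap I)\ \text{ whenever }C\cap D=\emptyset. \]
\end{lemma}

\begin{proof}
Choose two families of stars such that each buyer has at most one star in total, and the stars within each family have disjoint seller sets. Let $X_b$ and $D_b$ be the buyers and sellers of family $b\in\{1,2\}$, and make the choice so as to maximize $y(D_1)+y(D_2)$. Since $X_1$ and $X_2$ are disjoint sets of buyers, Lemma~\ref{lem:basic}(a) gives $W\le w(N\setminus X_1)+w(N\setminus X_2)$. By symmetry, assume that $w(N\setminus X_1)\ge W/2$. We take the first family, so $X=X_1$ and $D=D_1$.

Let $\phi_i$ be the $y$-weight of the sellers in the star of $i$, whichever family it is in, and $\phi_i=0$ if $i$ has no star. Set $\kappa_i=y_i+\phi_i$. Then $\kappa(I)\le y(I)+2y(J)\le12W$.

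Every star $T$ of $i$ with $J(T)\cap D=\emptyset$ has $y(J(T))\le\phi_i$. Otherwise we could delete the current star of $i$ and add $T$ to the first family. Now let $C\cap D=\emptyset$, and let $F$ attain $w(C)$. As $F$ is sound, it is a union of such stars, one for each buyer in $C$. Hence $w(C)=f(F)\le y(C\cap I)+y(J(F))\le\kappa(C\cap I)$.
\end{proof}

For a trade $F$, define its \emph{truncated value} $m(F)=\sum_{i\in I}\min\{\kappa_i,v_i(F_i)\}$. Let $B'$ be the set of buyers with $v_i(F_i)\ge\kappa_i$. Deleting the purchases of all other buyers shows that $f(F)\le\sum_{i\notin B'}v_i(F_i)+w(B'\cup J(F))$. Therefore
\begin{equation}\label{eq:trunc}
f(F)\le m(F)+y(J(F)),\qquad\text{and}\qquad f(F)\le m(F)\ \text{ if }J(F)\cap D=\emptyset.
\end{equation}

\subsection{Serving the Buyers}

Next, we prepare a fallback purchase for every buyer, and we reserve a set $Z$ of sellers to generate welfare. Let $\eta$ and $K$ be the constants of Lemma~\ref{lem:serve}.

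\begin{lemma}\label{lem:fallback}
There are pairwise disjoint sets of sellers $Z$ and $S_P$, one for each sound trade $P$, and a vector $z\in\R_{\ge0}^J$, with
\[ w((I\setminus X)\cup Z)\ge W/(2K),\qquad z(J)\le24KW, \]
and the following property. Let the \emph{fallback} of buyer $i$ be a trade of the form $P[\{i\}\cup S_P]$ that $i$ values most, and let $g_i$ be this value. Then every sound trade $F$ whose buyers lie in $B\subseteq I$ satisfies
\begin{equation}\label{eq:fallback}
m(F)\le\sum_{i\in B}\min\{\kappa_i,2g_i/\eta\}+2z(J(F)).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:serve} with $V=J$ and the sound trades as plans. Take $u_0(S)=w((I\setminus X)\cup S)$, which is subadditive by Lemma~\ref{lem:basic}(a). For each buyer $i$ with $\kappa_i>0$ and $v_i\not\equiv0$, create claims $(i,\theta)$ of weight $\theta$ for $\theta=\kappa_i,\kappa_i/2,\kappa_i/4,\dots$, ending with the first $\theta$ that is at most the smallest positive value of $v_i$. Let $u_{(i,\theta),P}(S)$ be the value of $i$ for their bundle in $P[\{i\}\cup S]$, divided by $\theta$. The total weight is at most $2\kappa(I)\le24W$, so part (a) gives the two bounds.

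For \eqref{eq:fallback}, consider a buyer $i$ with $m_i=\min\{\kappa_i,v_i(F_i)\}>0$. There is a claim $(i,\theta_i)$ with $m_i/2<\theta_i\le m_i$, and it satisfies $u_{(i,\theta_i),F}(J(F))\ge1$. If it is served, then $g_i\ge\eta\theta_i$, so $m_i\le\min\{\kappa_i,2g_i/\eta\}$. By part (b), the unserved ones among these claims weigh at most $z(J(F))$. Their buyers thus contribute at most $2z(J(F))$ to $m(F)$.
\end{proof}

\subsection{Merging the Trades}

A buyer who combines two bundles may waste the value of one of them, while both sets of sellers still bear their losses. We therefore give a buyer an additional bundle only if the one they already have is worth little.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\delta=\min\{\eta/2,\,1/(96K)\}$, and let $F^0$ attain $w((I\setminus X)\cup Z)$.

\paragraph{The trade.} For a set $A\subseteq I$ of \emph{active} buyers, let $F(A)$ be the union of the following pieces:
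\begin{enumerate}
\item the trade $F^0$;
\item for each plan $P$, the union of the fallbacks of the active buyers whose fallback comes from $P$;
\item for each $i\in X$, the part of $T^i$ whose sellers do not trade in a piece of the first two kinds.
\end{enumerate}
These pieces are sound and have pairwise disjoint seller sets. Every seller in $D$ trades in $F(A)$.

The \emph{first bundle} of buyer $i$ is their bundle in $F^0$ if $i\notin X$, and in the remaining part of $T^i$ if $i\in X$. Start with $A=\emptyset$. While some inactive buyer $i$ has a first bundle of value less than $\delta\kappa_i$, activate $i$. Activations can only shrink first bundles. So at the end, a buyer $i$ is active exactly if their first bundle is worth less than $\delta\kappa_i$.

Call a buyer $i$ \emph{poor} if their entire bundle in the resulting trade $F(A)$ is worth less than $\delta\kappa_i$. Give each poor buyer one more star, with pairwise disjoint seller sets outside $J(F(A))$, so as to maximize the sum of the buyers' values for these stars. Adding these stars as further pieces yields the final trade $F^*$.

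\paragraph{Its welfare.} Each buyer $i$ receives at most two bundles after the first, and each is added to a bundle worth less than $\delta\kappa_i$. By monotonicity, $v_i(F^*_i)$ is at least the sum of the values of these bundles, including the first, minus $2\delta\kappa_i$. Each seller trades in at most one piece, and all pieces have non-negative welfare. Hence
\begin{equation}\label{eq:welfare}
f(F^*)\ge f(F^0)-2\delta\kappa(I)\ge\frac{W}{2K}-24\delta W\ge\frac{W}{4K}.
\end{equation}

\paragraph{Covering the coalitions.} Let $c_i=\min\{\kappa_i,v_i(F_i^*)/\delta\}$. We have
\begin{equation}\label{eq:c1}
\min\{\kappa_i,2g_i/\eta\}\le c_i,
\end{equation}
since an active buyer has $v_i(F^*_i)\ge g_i$ and an inactive buyer has $c_i=\kappa_i$. Moreover,
\begin{equation}\label{eq:c2}
\min\{\kappa_i,v_i(T_i)\}\le c_i\qquad\text{for every star $T$ of $i$ with }J(T)\cap J(F^*)=\emptyset.
\end{equation}
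Indeed, a buyer who is not poor has $c_i=\kappa_i$. A poor buyer could have been given $T$ as their additional star, so $v_i(T_i)\le v_i(F_i^*)$.

Define $\rho_i=2c_i$ for buyers, $\rho_j=y_j+2z_j$ for sellers in $J(F^*)$, and $\rho_j=0$ for all other sellers. Consider a coalition $C=B\cup S\cup S'$, where $B$ are its buyers, $S$ its sellers in $J(F^*)$, and $S'$ its other sellers. Let the sound trades $F$ and $F'$ attain $w(B\cup S)$ and $w(B\cup S')$. By \eqref{eq:trunc}, \eqref{eq:fallback} and \eqref{eq:c1},
\[ f(F)\le m(F)+y(S)\le c(B)+\rho(S). \]
The set $S'$ is disjoint from $D$, and $F'$ is a union of stars. By \eqref{eq:trunc} and \eqref{eq:c2},
\[ f(F')\le m(F')\le c(B). \]
Lemma~\ref{lem:basic}(a) now gives $w(C)\le f(F)+f(F')\le\rho(C)$.

\paragraph{The payoffs.} We have $\rho(N)\le2\kappa(I)+y(J)+2z(J)\le78KW$. Set $\alpha^*=\max\{2/\delta,\,312K^2\}$. Then $\rho_i/\alpha^*\le v_i(F_i^*)$ for every buyer, and $\rho(N)/\alpha^*\le f(F^*)$ by \eqref{eq:welfare}. Give each agent $k$ the payoff $\rho_k/\alpha^*$. Give the remaining welfare to one seller in $J(F^*)$, which is non-empty because $f(F^*)>0$. By Lemma~\ref{lem:realize}, a feasible assignment in $\mk{5}{no}$ realizes these payoffs, and it is $\alpha^*$-stable. Lemma~\ref{lem:transfer} gives the other settings.
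\end{proof}

\begin{remark}\label{rem:mms}
Theorem~\ref{thm:main} implies the existence of constant-factor maximin share allocations for subadditive valuations \cite{NPS26,FF26}, with a worse constant. Scale all positive maximin shares to $1$ and put $\varepsilon=1/(8\alpha^*)$. By the usual removal of an agent together with a valuable item, we may assume that the $n$ remaining agents value every item below $\varepsilon$. Splitting their maximin bundles greedily, each agent finds at least $n/(4\varepsilon)$ disjoint sets of value at least $\varepsilon$.

Truncate the valuations at $\varepsilon$, and give each item to its own seller of valuation zero. In an $\alpha^*$-stable assignment in $\mk{5}{no}$, the payoffs sum to at most $n\varepsilon$. So the sellers of one of agent $i$'s sets receive at most $4\varepsilon^2$ in total. The bundle of $i$ is therefore worth at least $\pi_i\ge\varepsilon/\alpha^*-4\varepsilon^2=4\varepsilon^2$.
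\end{remark}

\subsection{XOS Economies}

For XOS economies, it suffices to split the gain on each unit evenly. The argument uses supporting prices on both sides of the market, as Fu, Kleinberg \& Lavi \cite{FKL12} do for the buyers.

\begin{lemma}\label{lem:xos}
Every XOS economy has a welfare-maximizing $2$-stable assignment in $\mk{4}{no}$.
\end{lemma}

\begin{proof}
Let $F$ attain $w(N)$. For each agent $k$, choose an additive function from the representation of $v_k$ that is tight at $F_k$. For a traded unit $e$, let $b_e$ and $a_e$ be its weights in the functions of its buyer and its seller. Then $f(F')\ge\sum_{e\in F'}(b_e-a_e)$ for every $F'\subseteq F$, with equality for $F'=F$. By the optimality of $F$, it follows that $b_e\ge a_e$ for all $e$.

Price the bundle of each buyer-seller pair at the sum of $(a_e+b_e)/2$ over its units. Each agent then earns $(b_e-a_e)/2\ge0$ on each of their units. For a coalition $C$, we obtain
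\[ w(C)\le w(N)-f(F[N\setminus C])\le\sum_{e\in F\setminus F[N\setminus C]}(b_e-a_e)\le2\pi(C). \qedhere\]
\end{proof}

Lemmas~\ref{lem:xos} and~\ref{lem:transfer} prove the first statement of Theorem~\ref{thm:xos}. Example~\ref{ex:two} proves the second, and Examples~\ref{ex:buy} and~\ref{ex:sell} prove the third.

\section{Concluding Remarks}

Complement-free markets can always be stabilized up to a constant factor. Either personalized prices at a clearinghouse or side payments within both sides of the market suffice. Anonymous prices with side payments on only one side do not, as long as deviating coalitions can transfer money freely.

One of the 25 settings remains open: for direct trade without side payments, $\mk{4}{no}$, we prove a constant factor only for XOS economies. We also do not know the optimal factor under separate side payments, which lies between $2$ and $6$. Finally, it would be useful to reduce the constant of Theorem~\ref{thm:main} and to find an efficient algorithm for it.

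\begin{thebibliography}{99}
\bibitem{AS15} E.~Anshelevich, S.~Sekar. Computing stable coalitions: Approximation algorithms for reward sharing. arXiv:1508.06781, 2015.
\bibitem{BEM18} Y.~Bachrach, E.~Elkind, E.~Malizia, R.~Meir, D.~Pasechnik, J.~S.~Rosenschein, J.~Rothe, M.~Zuckerman. Bounds on the cost of stabilizing a cooperative game. \emph{J.\ Artif.\ Intell.\ Res.} 63, 2018.
\bibitem{BW17} M.~Bichler, S.~Waldherr. Core and pricing equilibria in combinatorial exchanges. \emph{Economics Letters} 157, 2017.
\bibitem{BO02} S.~Bikhchandani, J.~M.~Ostroy. The package assignment model. \emph{J.\ Econ.\ Theory} 107, 2002.
\bibitem{Fei09} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM J.\ Comput.} 39, 2009.
\bibitem{Fei25} U.~Feige. From multi-allocations to allocations, with subadditive valuations. arXiv:2506.21493, 2025.
\bibitem{FF26} U.~Feige, A.~Fine. Constant-MMS allocations with subadditive valuations. arXiv:2612.31277, 2026.
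\bibitem{FFGL13} M.~Feldman, H.~Fu, N.~Gravin, B.~Lucier. Simultaneous auctions are (almost) efficient. \emph{STOC}, 2013.
\bibitem{FKL12} H.~Fu, R.~Kleinberg, R.~Lavi. Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding. \emph{EC}, 2012.
\bibitem{GKS18} S.~Gollapudi, K.~Kollias, A.~Shameli. Cost sharing in two-sided markets. arXiv:1809.02718, 2018.
\bibitem{GV26} A.~Grosz, C.~Vanoli. Stability in combinatorial markets with side payments. arXiv:2607.19098, 2026.
\bibitem{HKNOW13} J.~W.~Hatfield, S.~D.~Kominers, A.~Nichifor, M.~Ostrovsky, A.~Westkamp. Stability and competitive equilibrium in trading networks. \emph{J.\ Polit.\ Econ.} 121, 2013.
\bibitem{KC82} A.~S.~Kelso, V.~P.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1982.
\bibitem{MNP26} C.~MacRury, R.~Neogi, K.~Pashkovich, S.~Singla, S.~M.~Sundaram, C.~Swamy. Efficient algorithms for online subadditive combinatorial allocations. arXiv:2610.09050, 2026.
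\bibitem{NPS26} R.~Neogi, K.~Pashkovich, C.~Swamy. Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816, 2026.
\bibitem{SS25} M.~Seddighin, S.~Seddighin. Beating the logarithmic barrier for the subadditive maximin share problem. \emph{EC}, 2025.
\bibitem{SS71} L.~S.~Shapley, M.~Shubik. The assignment game I: The core. \emph{Int.\ J.\ Game Theory} 1, 1971.
\end{thebibliography}

\appendix

\section{Examples}

\subsection{The Factor Two Is Necessary}

\begin{example}\label{ex:two}
Fix integers $n,m\ge2$, and call the elements of $\{1,\dots,n\}$ labels. There is one buyer and one seller for each $m$-tuple of labels. For every buyer $i$, seller $j$, and label $\ell$ that occurs in both tuples, seller $j$ owns a distinct item $(i,j,\ell)$. Define
\[
v_i(S)=\max_{\ell\text{ in }i}\big|\{\text{items }(i,\cdot,\ell)\text{ in }S\}\big|,\qquad
v_j(S)=\min_{\ell\text{ in }j}\big|\{\text{items in $S$ whose label is not $\ell$}\}\big|.
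\]
This economy is XOS.

Given a trade, let each agent pick a label that attains their maximum or minimum. An item $(i,j,\ell)$ contributes at most $1$ to the welfare if both $i$ and $j$ pick $\ell$, and at most $0$ otherwise. If $a_\ell$ and $b_\ell$ are the fractions of buyers and of sellers that pick $\ell$, the welfare is thus at most $n^{2m}\sum_\ell a_\ell b_\ell\le n^{2m}\|a\|_2\|b\|_2$.

To bound $\|a\|_2$, sort $a$ in non-increasing order. Agents pick labels from their own tuples, so for every $k$,
\[ \sum_{\ell\le k}a_\ell\le1-(1-k/n)^m=\sum_{\ell\le k}e_\ell,\qquad\text{where } e_\ell=\int_{(\ell-1)/n}^{\ell/n}m(1-u)^{m-1}\,du. \]
Summation by parts gives $\sum_\ell a_\ell^2\le\sum_\ell a_\ell e_\ell$, and so $\|a\|_2\le\|e\|_2$. The same holds for $b$. By the Cauchy--Schwarz inequality, $\|e\|_2^2\le\frac1n\int_0^1m^2(1-u)^{2m-2}du$. Hence
\[ w(N)\le n^{2m}\,\frac{m^2}{n(2m-1)}. \]

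Let $\xi=1-(1-1/n)^m$. For each label $\ell$, the agents whose tuples contain $\ell$ form a coalition of worth at least $\xi^2n^{2m}$, and each agent belongs to at most $m$ of these $n$ coalitions. An $\alpha$-stable assignment in any setting therefore requires $\alpha\,m\,w(N)\ge n\,\xi^2n^{2m}$, that is, $\alpha\ge(n\xi)^2(2m-1)/m^3$. As $n\to\infty$, this bound tends to $2-1/m$, and $m$ is arbitrary.
\end{example}

\subsection{The Rigid Settings}

For the next two examples, let $\Gamma=(\sum_{s=1}^n1/s)^{1/2}$ and $M=\Gamma^2+\Gamma+1$. Both economies are XOS and force $\alpha\ge\Gamma$, which is unbounded in $n$. Together they cover the eight rigid settings.

\begin{example}\label{ex:buy}
Let $h\le3$ and $r\in\{\mathrm{no},\mathrm{buy}\}$. For $s=1,\dots,n$, seller $j_s$ owns one unit of item $a$ and values it at $M-1/s$. Seller $j_0$ owns item $b$ and values it at $M-\Gamma$. The only buyer values $k$ units of $a$ and $l$ units of $b$ at $M\max\{k,l\}$. Trading both items gives negative welfare, so no feasible assignment does so.

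If $b$ is traded, the payoffs sum to $\Gamma$. The coalition $N\setminus\{j_0\}$ has worth $\Gamma^2$, so $\alpha\ge\Gamma$.

Otherwise, $j_0$ has payoff zero. If $k\ge1$ units of $a$ are traded, their sellers all receive the same price. One of them has index at least $k$, so this price is at least $M-1/k$. The buyer's payoff is thus at most $1$, as it is for $k=0$. The buyer and $j_0$ have worth $\Gamma$, so again $\alpha\ge\Gamma$.
\end{example}

\begin{example}\label{ex:sell}
Let $h\le2$ and $r=\mathrm{sell}$. The only seller owns $n$ units of $a$ and one unit of $b$, and loses $M\min\{2k+l,\,k+2l\}$ by selling $k$ units of $a$ and $l$ units of $b$. For $s=1,\dots,n$, buyer $i_s$ values every bundle containing $a$ at $M+1/s$. Buyer $i_0$ values every bundle containing $b$ at $M+\Gamma$. All other values are zero. The welfare is negative if both items are sold, or if some sold unit adds no value to its buyer.

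If $b$ is traded, the payoffs sum to $\Gamma$, while $N\setminus\{i_0\}$ has worth $\Gamma^2$. Otherwise, $i_0$ has payoff zero. If $k\ge1$ buyers trade, each buys the bundle $\{a\}$ at a common price of at most $M+1/k$. So the seller's payoff is at most $1$, while the seller and $i_0$ have worth $\Gamma$. In both cases, $\alpha\ge\Gamma$.
\end{example}

\subsection{Markets with Complementarities}

\begin{example}\label{ex:plane}
Neither of the two conditions in the definition of a complement-free economy can be dropped. Following \cite{BEM18}, we use a projective plane of order $n$.

In the first economy, each point is a seller with one distinct item of valuation zero. Each line is a buyer who has value $1$ for bundles that contain all its points, and value $0$ otherwise.

In the second economy, each line is a seller with $n+1$ units of its own item, and loses $n$ by any non-empty sale. Each point is a unit-demand buyer with value $1$ for the item of any line through it.

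Any two lines meet, so $w(N)=1$ in both economies. Each line forms a coalition of worth $1$ with its points, and each agent belongs to at most $n+1$ of these $n^2+n+1$ coalitions. Hence every $\alpha$-stable assignment has $\alpha>n$, in every setting.
\end{example}

\end{document}
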